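\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\stem}{\mathsf{stem}}
\newcommand{\exit}{\mathsf{exit}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Zero}{\mathcal{Z}}
\newcommand{\mm}{\mathfrak{m}}

\title{No Computable Degree Bound for Ideal-Based Certificates with a Fixed
Number of Templates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Template methods search for a loop invariant made of a fixed number $k$ of
polynomial equations. We show that no computable template degree suffices for
the ideal-based method of Leike and Tiwari, already for lasso programs with one
unguarded linear transition and a conjunction of equations as exit condition.
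For the loop that doubles one vector and triples another, it is undecidable
whether some two equations define an invariant over $\CC$ that excludes a given
algebraic exit condition, even if three linear equations are known to do so.
Undecidability extends to every $k\ge2$ for diagonal transitions, and to $k=1$
when the transition contains synthesis variables. For $k=1$ without synthesis
variables, we show that solvability of their synthesis condition, which checks
the post condition by ideal membership, is undecidable even if the transition is
diagonal and the stem, exit and post conditions are linear.
\end{abstract}

\section{Introduction}

Constraint solving is a standard way to find loop invariants. One fixes the
shape of the invariant, leaves its coefficients unknown, and asks a solver for
values that make it inductive. For polynomial equations, the shape has two
parameters: the number of equations and their degree. In this paper we ask how
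large the degree has to be once the number of equations is fixed.

Our setting is that of Leike and Tiwari~\cite{LT}, who verify and synthesize
polynomial lasso programs with one template polynomial and describe an extension
to two. Under certain premises, their invariance condition captures every
invariant over the complex numbers that fits the template. Their remedy for an
invariant that does not fit is to raise the degree, and degree three was enough
in their experiments. A degree bound computable from the program would be the
natural next step, since it would tell the user when to stop.

We prove that there is no such bound. Our main example is the loop
\[
  x:=0;\quad y:=0;\quad
  \textbf{while }\neg\exit(x,y)\textbf{ do } (x,y):=(2x,\,3y),
\]
where $x$ and $y$ are vectors. Given a Diophantine system in natural numbers
$b_1,\dots,b_r$, we construct an exit condition that is ruled out by an
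invariant of three linear equations. An invariant of \emph{two} equations rules
it out over $\CC$ if and only if the system is solvable. The least degree of
such an invariant is exactly the minimum of
\[
  1+\textstyle\sum_i\,(b_i+2^{b_i})
\]
over all solutions. With further diagonal updates, the same holds for $k+1$
linear equations against $k$ polynomial ones, for every $k\ge2$
(Theorem~\ref{thm:main}). Saving one template can therefore raise the degree
from $1$ beyond every computable function. This happens although the loop has no
branches and no guards, and its strongest invariant is evident.

We give two results for a single template. If the linear transition contains
synthesis variables, the same formula gives the least degree at which some
instance can be proved correct (Theorem~\ref{thm:synthesis}). If there are no
synthesis variables, it is still undecidable whether the synthesis condition
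of~\cite{LT} is solvable at some degree, even when the transition is diagonal
and every assertion is linear (Theorem~\ref{thm:linear}).

The results have three restrictions. First, they concern reasoning with ideals
or over $\CC$. Over $\RR$, a sum of squares merges any number of equations into
one. Second, our exit conditions have several generators, whereas the
completeness theorem of~\cite{LT} assumes one. The lower bounds in
Theorems~\ref{thm:main} and~\ref{thm:synthesis} do not exploit this gap: they
cover all complex invariants with the given number of equations, however their
inductiveness is checked. Third, Theorem~\ref{thm:linear} depends on the post
condition being checked by ideal membership, as it is in~\cite{LT}.

\section{Related Work}

Sankaranarayanan, Sipma and Manna introduced templates for polynomial
invariants~\cite{SSM}. Leike and Tiwari generalized their conditions, proved the
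completeness criterion mentioned above, and applied it to synthesis~\cite{LT}.
We determine a limit of this line of work.

Without a bound on the number of equations, the known results for unguarded
affine programs are positive. Karr computes all affine invariants~\cite{Karr},
and M\"uller-Olm and Seidl compute all polynomial invariants up to a given
degree~\cite{MOS}. Hrushovski, Ouaknine, Pouly and Worrell compute the strongest
algebraic invariant~\cite{HOPW}. Ait El Manssour et al.\ study the complexity of
the single-transition case~\cite{AKSV}. These algorithms do not decide whether a
weaker invariant with few equations suffices.

Monniaux proved that the existence of a suitable polyhedral invariant is
undecidable, first with a quadratic guard~\cite{Mon19} and recently with linear
guards~\cite{Mon26}. Fijalkow et al.\ proved undecidability for semilinear
invariants of unguarded affine programs with branching, and decidability for
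closed semilinear invariants of simple affine loops~\cite{FLOOPW}. These are the
closest results we know. Our reductions use a single linear transition. Bell
gives an undecidable reachability problem for a single map~\cite{Bell}. In our
programs reachability is trivial, and only the existence of a proof of the
prescribed shape is in question.

Several of our ingredients are known. Abramov and Petkov\v{s}ek~\cite{AP}, and
Boege, Hofer and Kahle~\cite{BHK}, encode Hilbert's tenth problem in the
exponents of an unknown polynomial. The latter work modulo a power of a maximal
ideal, as we do in Section~\ref{sec:one}. Prunescu defines the natural numbers
in $\QQ$ by exponentiation~\cite{Pru}, and Lemma~\ref{lem:clauses} uses the same
idea. The two kinds of test in Section~\ref{sec:encoding} come from the
classical fact that the degree-zero Picard groups of the cuspidal and the nodal
cubic are the additive and the multiplicative group~\cite[Sect.~II.6]{Har}. Our
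main new step is to force an invariant to contain a product of hypersurfaces, so
that one equation makes arbitrarily many independent choices and the other has
to justify them.

\section{Preliminaries}

We let $\NN$ contain $0$. For $n\in\NN^r$ we write $|n|=\sum_i n_i$ and
$u^n=\prod_i u_i^{n_i}$. For a finite set $V$ of variables, $\CC^V$ is the space
of complex valuations, and $\Zero(p_1,\dots,p_k)\subseteq\CC^V$ is the set of
common zeros of $p_1,\dots,p_k$. A \emph{form} is a homogeneous polynomial. A
\emph{cone} is a nonempty algebraic set closed under multiplication by scalars.

Besides Hilbert's Nullstellensatz, we use the following standard
facts~\cite[Ch.~I]{Har}.
\begin{enumerate}
\item[(F1)] Each irreducible component of $\Zero(p_1,\dots,p_k)$ has codimension
  at most $k$.
\item[(F2)] The irreducible components of a product of algebraic sets are the
  products of their irreducible components, and codimensions add.
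\item[(F3)] The irreducible components of a cone are cones. An irreducible cone
  of codimension $1$ is the zero set of an irreducible form.
\end{enumerate}

\begin{lemma}\label{lem:scaling}
Let $V$ be partitioned into blocks $V_1,\dots,V_k$, and let $f$ multiply the
variables of $V_i$ by $\pi_i$, where $\pi_1,\dots,\pi_k$ are distinct primes.
Let $Z\subseteq\CC^V$ be a nonempty algebraic set with $f(Z)\subseteq Z$. Let
$Z_i\subseteq\CC^{V_i}$ consist of the points of $Z$ whose other blocks are
zero. Then each $Z_i$ is a cone, and $Z\subseteq Z_1\times\dots\times Z_k$.
\end{lemma}
\begin{proof}
Let $p$ vanish on $Z$ and write $p=\sum_\mu p_\mu$, where $p_\mu$ is homogeneous
of degree $\mu_i$ in $V_i$ for each $i$. For $z\in Z$ and all $l\in\NN$,
\[
  0=p(f^l(z))=\sum_\mu p_\mu(z)\,(\pi^\mu)^l .
\]
The numbers $\pi^\mu$ are distinct, so every $p_\mu(z)$ is zero by the
Vandermonde determinant. Hence $Z$ is closed under multiplying the blocks by
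arbitrary independent scalars, including $0$. Both claims follow. \qed
\end{proof}

\begin{definition}[Diophantine System]
A \emph{Diophantine system} $\Sigma$ in unknowns $b_1,\dots,b_r$, $r\ge1$, is a
finite set of equations of the forms
\[
  b_l=N,\qquad b_l=b_i+b_j,\qquad b_l=b_ib_j,
\]
with $N\in\NN$ and $l\notin\{i,j\}$. Its \emph{height} is
\[
  H(\Sigma)=\min\Big\{1+\sum_{i=1}^r(b_i+2^{b_i}) \;\Big|\;
  b\in\NN^r\text{ solves }\Sigma\Big\},
\]
where the minimum of the empty set is $\infty$.
\end{definition}

Naming subterms turns any polynomial equation over $\NN$ into such a system.
Since every recursively enumerable set is Diophantine, we have the following.

\begin{theorem}[Davis, Putnam, Robinson, Matiyasevich~\cite{Mat}]
\label{thm:dprm}
There are Diophantine systems $\Sigma_N$, $N\in\NN$, that differ only in one
equation $b_1=N$, such that the set of $N$ for which $\Sigma_N$ is solvable is
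undecidable.
\end{theorem}

\section{Linear Lasso Programs and Certificates}

We need only a special case of the programs of~\cite{LT}. An \emph{algebraic
assertion} is a conjunction of polynomial equations. We use the same symbol for
the assertion and for its set of polynomials. The assertion $1=0$ is written
$\false$. A finite union of sets given by algebraic assertions is given by one
as well, obtained by multiplying out their equations.

\begin{definition}[Linear Lasso Program]
A \emph{linear lasso program} $L=(V,\stem,f,\exit)$ has algebraic assertions
$\stem$ and $\exit$ over $V$ and one transition $V'=f(V)$, where $f$ is a linear
map. An execution starts in a real valuation satisfying $\stem$ and applies $f$
until $\exit$ holds. The program is \emph{partially correct} for an algebraic
assertion $\post$ if every finite execution ends in $\post$. It is
\emph{diagonal} if $f$ multiplies each variable by a constant.
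\end{definition}

\begin{definition}[Certificate]\label{def:certificate}
A \emph{$k$-certificate} for $L$ and $\post$ is a tuple
$p_1,\dots,p_k\in\RR[V]$ such that, for all $i$,
\[
  p_i\in\langle\stem\rangle,\qquad
  p_i\circ f\in\langle p_1,\dots,p_k\rangle,\qquad
  \post\subseteq\langle p_1,\dots,p_k,\exit\rangle .
\]
Its \emph{degree} is $\max_i\deg p_i$.
\end{definition}

A $1$-certificate is exactly a value of the invariant template $\Psi$ in a
solution of the synthesis condition of~\cite[Sect.~6]{LT}, for some choice of
template degrees. For $k=2$, the first two requirements are the two-template
invariance condition of~\cite[Sect.~5]{LT}, without its degree bound on the
cofactors. That bound is immaterial here, because in every certificate we
construct, $p_i\circ f$ is a constant multiple of $p_i$. Leike and Tiwari also
multiply $p_i\circ f$ by the generator of $\langle\exit\rangle$ when there is
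only one. This case does not arise below, since our exit sets have components of
codimension at least $2$.

The next notion is independent of any particular invariance condition.

\begin{definition}[Complex Proof]
A \emph{complex $k$-proof} for $L$ and $\post$ is a tuple
$p_1,\dots,p_k\in\CC[V]$ whose zero set $Z\subseteq\CC^V$ satisfies
\[
  \Zero(\stem)\subseteq Z,\qquad
  f\big(Z\setminus\Zero(\exit)\big)\subseteq Z,\qquad
  Z\cap\Zero(\exit)\subseteq\Zero(\post).
\]
Its \emph{degree} is $\max_i\deg p_i$.
\end{definition}

Every $k$-certificate is a complex $k$-proof, and every complex $k$-proof
establishes partial correctness. For $\post=\false$, a complex proof describes
an $f$-stable set that contains the initial states and misses the exit set.

\section{Encoding Arithmetic in a Form}\label{sec:encoding}

Fix a Diophantine system $\Sigma$ in $r$ unknowns. In this section we first
translate $\Sigma$ into conditions on an exponent vector
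$n=(n_0,\dots,n_{2r})\in\NN^{2r+1}$. We then show that these conditions decide
whether some form has no zeros on certain sets.

\begin{definition}[Test]
A \emph{test} $\alpha$ consists of a polynomial
$g_\alpha\in\{t^2,\,t(t-1)\}$ and an affine function
$\xi_\alpha(a)=\xi^0_\alpha+a\,\xi^1_\alpha$ with
$\xi^0_\alpha,\xi^1_\alpha\in\QQ^{2r+1}$. The vector $n$ \emph{passes} $\alpha$
at $a\in\CC$ if
\begin{equation}\label{eq:test}
  \prod_{i=0}^{2r}\big(1+\xi_{\alpha,i}(a)\,t\big)^{n_i}\equiv1
  \pmod{g_\alpha}.
\end{equation}
\end{definition}

For $g_\alpha=t^2$, condition~\eqref{eq:test} says
$\sum_i n_i\,\xi_{\alpha,i}(a)=0$. For $g_\alpha=t(t-1)$, it says
$\prod_i(1+\xi_{\alpha,i}(a))^{n_i}=1$, with $0^0=1$.

A \emph{clause} is a set of tests. The vector $n$ \emph{satisfies} a clause if
it passes all its tests at one common value $a$, called a \emph{witness}. We
introduce one clause for each equation and each unknown of $\Sigma$.
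\begin{center}
\begin{tabular}{l@{\qquad}l}
\emph{part of $\Sigma$} & \emph{tests of the clause}\\ \hline
$b_l=N$ & $n_l-Nn_0=0$\\
$b_l=b_i+b_j$ & $n_l-n_i-n_j=0$\\
$b_l=b_ib_j$ & $n_i-an_0=0$ \ and \ $n_l-an_j=0$\\
unknown $b_i$ & $n_{r+i}-an_0=0$ \ and \ $a^{n_0}(1/2)^{n_i}=1$
\end{tabular}
\end{center}
The last test has $g_\alpha=t(t-1)$, $\xi_{\alpha,0}=a-1$,
$\xi_{\alpha,i}=-1/2$, and all other entries zero. The remaining tests have
$g_\alpha=t^2$. In every test, some entry of $\xi_\alpha$ is a nonzero constant.
Number the clauses $1,\dots,m$. We treat tests in different clauses as distinct,
and write $j(\alpha)$ for the clause of $\alpha$.

\begin{lemma}\label{lem:clauses}
A vector $n\in\NN^{2r+1}\setminus\{0\}$ satisfies all clauses if and only if
\[
  n=n_0\cdot(1,\,b_1,\dots,b_r,\,2^{b_1},\dots,2^{b_r})
\]
with $n_0\ge1$ and $b\in\NN^r$ a solution of $\Sigma$. In that case all
witnesses can be chosen in $\NN$.
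\end{lemma}
\begin{proof}
Suppose that $n$ satisfies all clauses. If $n_0=0$, the clause of $b_i$ gives
$n_{r+i}=n_i=0$ for each $i$, so $n=0$. Hence $n_0\ge1$, and we put
$b_i=n_i/n_0$. The witness of the clause of $b_i$ is the nonnegative rational
number $a=n_{r+i}/n_0$, and $a^{n_0}=2^{n_i}$. Comparing the exponents of the
prime $2$ shows that $n_0$ divides $n_i$. So $b_i\in\NN$ and $a=2^{b_i}$. After
division by $n_0$, the other clauses state the equations of $\Sigma$.

Conversely, take the witness $2^{b_i}$ for the clause of $b_i$, the witness
$b_i$ for the clause of $b_l=b_ib_j$, and $0$ for the others. \qed
\end{proof}

Let $Y$ consist of variables $u_0,\dots,u_{2r}$ and two variables
$v_\alpha,w_\alpha$ for each test $\alpha$. Let $T\subseteq\CC^Y$ be the set
where all $u_i$ are nonzero and all $v_\alpha,w_\alpha$ are zero. Define the
point $\gamma_\alpha(a,t)\in\CC^Y$ by
\[
  u_i=1+\xi_{\alpha,i}(a)\,t,\qquad v_\alpha=g_\alpha(t),\qquad
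  w_\alpha=t\,g_\alpha(t),
\]
with the variables of the other tests equal to zero. For
$\mathbf a=(a_1,\dots,a_m)\in\CC^m$ put
\[
  B(\mathbf a)=T\cup\bigcup_\alpha
  \{\gamma_\alpha(a_{j(\alpha)},t)\mid t\in\CC\}.
\]

\begin{example}\label{ex:curve}
The test $n_1-n_0=0$ gives the curve $(u_0,u_1,v,w)=(1-t,\,1+t,\,t^2,\,t^3)$,
where we omit the other coordinates. The monomial $u_0u_1$ restricts to $1-t^2$
on it. Adding a correction term gives the form $u_0u_1+\frac12v(u_0+u_1)$, which
is constantly $1$ on the curve. The monomial $u_1^2$ restricts to $1+2t+t^2$. It
cannot be corrected in this way, because multiples of $v$ and $w$ do not affect
the term $2t$.
\end{example}

The next lemma supplies such correction terms in general.

\begin{lemma}\label{lem:products}
Let $g\in\QQ[t]$ have degree $2$, and let $\ell_1,\ell_2,\ldots\in\QQ[t]$ have
degree at most $1$ and be coprime to $g$. For $M\ge1$, let $S_M$ be the
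$\QQ$-span of the products $f_1\cdots f_M$ with $f_i\in\{\ell_i,g,tg\}$ in which
at least one factor is $g$ or $tg$. Then $gh\in S_M$ for all $h\in\QQ[t]$ of
degree at most $3M-2$.
\end{lemma}
\begin{proof}
The case $M=1$ is immediate. Assume the claim for $M$ and let $\deg h\le3M+1$.
Since $\ell_{M+1}$ is invertible modulo $g$, there is $h_1$ of degree at most
$1$ with $\ell_{M+1}h_1\equiv h\pmod g$. The quotient $(h-\ell_{M+1}h_1)/g$ has
degree at most $3M-1$, so it equals $h_2+th_3$ with $h_2,h_3$ of degree at most
$3M-2$. By induction $gh_1,gh_2,gh_3\in S_M$, and therefore
\[
  gh=(gh_1)\,\ell_{M+1}+(gh_2)\,g+(gh_3)\,tg\in S_{M+1}. \quad\qed
\]
\end{proof}

\begin{lemma}[Avoidance]\label{lem:avoid}
\begin{enumerate}
\item[(a)] If $\mathbf a\in\CC^m$ and a nonconstant form $q\in\CC[Y]$ has no
  zero on $B(\mathbf a)$, then $\deg q\ge H(\Sigma)$. In particular, $\Sigma$ is
  solvable.
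\item[(b)] If $\Sigma$ is solvable, there are $\mathbf a\in\NN^m$ and a form
  $q\in\QQ[Y]$ of degree $H(\Sigma)$ with no zero on $B(\mathbf a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $q_0(u)$ be $q$ with all $v_\alpha,w_\alpha$ set to zero. Since $q$ has
no zero on $T$, the Nullstellensatz shows that $q_0$ divides a power of
$u_0\cdots u_{2r}$. Hence $q_0=\kappa u^n$ with $\kappa\ne0$ and
$|n|=\deg q\ge1$.

Fix a test $\alpha$ and put $a=a_{j(\alpha)}$. The polynomial
$q(\gamma_\alpha(a,t))\in\CC[t]$ has no root, so it is constant. Its value at
$t=0$ is $\kappa$. All coordinates of $\gamma_\alpha(a,t)$ other than the $u_i$
are multiples of $g_\alpha$, so
\[
  \kappa=q(\gamma_\alpha(a,t))\equiv
  \kappa\prod_i\big(1+\xi_{\alpha,i}(a)\,t\big)^{n_i}\pmod{g_\alpha}.
\]
Thus $n$ satisfies clause $j$ with witness $a_j$, for every $j$.
Lemma~\ref{lem:clauses} gives $|n|\ge H(\Sigma)$.

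(b) By Lemma~\ref{lem:clauses}, some $n$ with $|n|=H(\Sigma)=:M$ satisfies all
clauses with witnesses $\mathbf a\in\NN^m$. Fix a test $\alpha$ and put
$a=a_{j(\alpha)}$. Let $\ell_1,\dots,\ell_M$ list each polynomial
$1+\xi_{\alpha,i}(a)t$ exactly $n_i$ times. By~\eqref{eq:test}, they are coprime
to $g_\alpha$, and $1-\ell_1\cdots\ell_M$ is a multiple of $g_\alpha$ of degree
at most $M$. Lemma~\ref{lem:products} therefore yields a form
$q_\alpha\in\QQ[u,v_\alpha,w_\alpha]$ of degree $M$, possibly zero, such that
\[
  q_\alpha\in\langle v_\alpha,w_\alpha\rangle,\qquad
  q_\alpha(\gamma_\alpha(a,t))=1-\ell_1\cdots\ell_M .
\]
Put $q=u^n+\sum_\alpha q_\alpha$. On $T$ we have $q=u^n\ne0$. On the curve of
$\alpha$, every $q_\beta$ with $\beta\ne\alpha$ vanishes, so $q=1$ there. \qed
\end{proof}

\section{Verification with Two or More Templates}\label{sec:main}

Lemma~\ref{lem:avoid} leaves $m$ witnesses to be chosen. We now arrange for one
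equation of the invariant to choose all of them.

Fix $k\ge2$. The program $L_k(\Sigma)$ has $k$ blocks of variables:
$X=\{x_0,\dots,x_{m+1}\}$, the set $Y$, and single variables $z_3,\dots,z_k$.
Its transition multiplies the $i$-th block by the $i$-th prime. For $k=2$ this
is the loop from the introduction. The stem consists of the equations that set
each variable to $0$. The exit set is the union of the following sets, in each
of which all variables not mentioned are zero.
\begin{enumerate}
\item[(E1)] One point in each block: the point $x_0=1$, the point
  $u_0=\dots=u_{2r}=1$, and the point $z_i=1$ for each $3\le i\le k$.
\item[(E2)] The points with $x_{m+1}u_0\cdots u_{2r}=1$ and $x_0$ arbitrary.
\item[(E3)] For each test $\alpha$, the points with $x_0=a$, $x_{j(\alpha)}=1$
  and $Y=\gamma_\alpha(a,t)$, where $a,t\in\CC$.
\end{enumerate}
In (E3), $a$ is a coordinate, and $t$ is an affine function of some $u_i$
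because $\xi_\alpha$ has a nonzero constant entry. Substituting for $a$ and $t$
gives explicit equations for this set. So $\exit$ is an algebraic assertion with
rational coefficients, computable from $\Sigma$.

\begin{theorem}[Exact Degree]\label{thm:main}
Let $k\ge2$, and consider the diagonal program $L_k(\Sigma)$ with
$\post=\false$.
\begin{enumerate}
\item It has a $(k+1)$-certificate of degree $1$.
\item If $\Sigma$ is solvable, it has a $k$-certificate of degree $H(\Sigma)$.
\item Every complex $k$-proof has degree at least $H(\Sigma)$. In particular,
  there is none if $\Sigma$ is unsolvable.
\end{enumerate}
\end{theorem}
\begin{proof}
A nonconstant form in the variables of one block lies in $\langle\stem\rangle$,
and composing it with $f$ multiplies it by a constant. By the Nullstellensatz, a
tuple of such forms with rational coefficients is a certificate as soon as it
has no common zero on the exit set.

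\emph{Part 1.} Take $x_0$, $u_0$, $z_3,\dots,z_k$ and $x_1+\dots+x_{m+1}$. At
each point of (E1), one of the first $k$ forms is nonzero. The last form has no
zero on (E2) or (E3).

\emph{Part 2.} Let $\mathbf a$ and $q$ be as in Lemma~\ref{lem:avoid}(b), and
take
\[
  h=x_0-\sum_{j=1}^m a_jx_j,\qquad q,\qquad z_3,\dots,z_k .
\]
At each point of (E1), the form belonging to that block is nonzero. On (E2) we
have $Y\in T$, so $q\ne0$. On the set (E3) of a test $\alpha$, the equation
$h=0$ forces $a=a_{j(\alpha)}$. Then $Y\in B(\mathbf a)$, so again $q\ne0$.

\emph{Part 3.} Let $p_1,\dots,p_k$ be a complex $k$-proof with zero set $Z$.
Then $Z$ is nonempty, misses the exit set, and satisfies $f(Z)\subseteq Z$. By
Lemma~\ref{lem:scaling}, $Z\subseteq Z_1\times\dots\times Z_k$. By (E1), each
cone $Z_i$ is a proper subset of its block space.

Let $Z'$ be an irreducible component of $Z$. By (F2), it lies in a product
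$Z_1'\times\dots\times Z_k'$ of irreducible components of the $Z_i$. This
product is irreducible of codimension at least $k$, while $Z'$ has codimension
at most $k$ by (F1). So the two sets coincide, and each $Z_i'$ has codimension
$1$. By (F3), there are irreducible forms $h\in\CC[X]$ and $q\in\CC[Y]$ with
\[
  Z'=\Zero(h)\times\Zero(q)\times\{0\}^{k-2}.
\]

The point $x_0=1$ of (E1) is not in $Z'$, and $q(0)=0$. Hence the monomial
$x_0^{\deg h}$ occurs in $h$. It follows that for any values of
$x_1,\dots,x_{m+1}$, some value of $x_0$ makes $h$ zero. We use this twice.

First, if $q$ had a zero in $T$, we could put $x_{m+1}=1/(u_0\cdots u_{2r})$ and
$x_1=\dots=x_m=0$, and choose $x_0$ to obtain a point of $Z'$ in (E2). So $q$
has no zero on $T$.

Second, for each clause $j$ there is $a_j\in\CC$ such that $h$ vanishes at the
point with $x_0=a_j$, $x_j=1$ and all other coordinates zero. Since $Z'$ misses
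(E3), we get $q(\gamma_\alpha(a_{j(\alpha)},t))\ne0$ for all $\alpha$ and $t$.

Thus $q$ has no zero on $B(\mathbf a)$, and $\deg q\ge H(\Sigma)$ by
Lemma~\ref{lem:avoid}(a). Finally, $Z_2\ne\CC^Y$, so some $p_i$ restricts to a
nonzero polynomial on $\CC^Y$. This restriction vanishes on
$\Zero(q)\subseteq Z_2$, so it is divisible by the irreducible form $q$.
Therefore $\deg p_i\ge\deg q\ge H(\Sigma)$. \qed
\end{proof}

\begin{corollary}\label{cor:main}
For each $k\ge2$ there is a computable sequence of diagonal lasso programs
$L^{(N)}$, $N\in\NN$, with the same variables, stem and transition, such that
the following hold for $\post=\false$.
\begin{enumerate}
\item Every $L^{(N)}$ has a $(k+1)$-certificate of degree $1$.
\item $L^{(N)}$ has a $k$-certificate if and only if it has a complex $k$-proof,
  and this property of $N$ is undecidable.
\item No computable function of $N$ bounds the least degree of a complex
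  $k$-proof for all $N$ for which one exists.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $L^{(N)}=L_k(\Sigma_N)$ with $\Sigma_N$ from Theorem~\ref{thm:dprm}. The
number $N$ enters only the exit condition. The first two claims follow from
Theorem~\ref{thm:main}. A computable degree bound would bound $H(\Sigma_N)$
whenever it is finite, and a finite search would then decide whether $\Sigma_N$
is solvable. \qed
\end{proof}

\begin{remark}
Nothing depends on the loop running forever. Add an input variable $e$ with the
update $e'=e-1$. Let $V$ denote the old variables and $E$ the old exit set. Exit
when $e=0$ and $V\in E\cup\{0\}$, and take $V=0$ as the post condition. This
program terminates for every input $e\in\NN$.

The certificates above remain valid: the new exit ideal contains
$\langle\exit\rangle\cdot\langle V\rangle$, so we can multiply the relation
$1\in\langle p_1,p_2,\dots,\exit\rangle$ by each variable of $V$. Conversely,
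the zero set $Z$ of a complex $k$-proof meets the new exit set only in the
origin. By (F1), the origin is not an isolated point of $Z$, so $Z$ is stable
under the transition. The proof of Lemma~\ref{lem:scaling} now gives
$\sum_\mu p_\mu(V,e-l)(\pi^\mu)^l=0$ for all $(V,e)\in Z$ and $l\in\NN$. Hence
each $p_\mu(V,e-l)$ is the zero polynomial in $l$, and $Z$ is invariant under
all shifts of $e$. Setting $e=0$ yields a complex $k$-proof for $L_k(\Sigma)$ of
no larger degree.
\end{remark}

\section{Synthesis}

In a synthesis problem, the coefficients of the transition may depend on
synthesis variables, and the method of~\cite{LT} searches for real values of
these variables together with a $1$-certificate. The synthesis variables can
then choose the witnesses, so one template is enough for our reduction.

The problem $S(\Sigma)$ has synthesis variables $c_1,\dots,c_m$. Its program
variables are $Y$ and a set $X$ consisting of $x_*$ and one variable $x_\alpha$
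per test. The stem sets every variable to $0$, and $\post=\false$. The
transition doubles the variables of $X$, triples all $v_\alpha$ and $w_\alpha$,
and updates the vector $u$ by
\[
  u'=3u+\sum_\alpha c_{j(\alpha)}\,x_\alpha\,\xi^1_\alpha .
\]
The exit set does not involve the synthesis variables. It is the union of the
set $x_*u_0\cdots u_{2r}=1$ and, for each test $\alpha$, the curve
$x_\alpha=t$, $Y=\gamma_\alpha(0,t)$. As before, variables not mentioned are
zero. We write $L_{\mathbf a}$ for the program obtained by setting
$c=\mathbf a$.

\begin{theorem}[Exact Degree for Synthesis]\label{thm:synthesis}
The program $L_{\mathbf a}$ is partially correct for every
$\mathbf a\in\RR^m$. If $\Sigma$ is solvable, then some $L_{\mathbf a}$ with
$\mathbf a\in\NN^m$ has a $1$-certificate of degree $H(\Sigma)$. Every complex
$1$-proof for any $L_{\mathbf a}$ has degree at least $H(\Sigma)$.
\end{theorem}
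\begin{proof}
The origin is a fixed point outside the exit set, which gives partial
correctness. Fix $\mathbf a$ and put
\[
  \tilde u=u+\sum_\alpha a_{j(\alpha)}\,x_\alpha\,\xi^1_\alpha .
\]
Let $\tilde Y$ be $Y$ with $u$ replaced by $\tilde u$. In the linear coordinates
$(X,\tilde Y)$, the transition is $(X,\tilde Y)\mapsto(2X,3\tilde Y)$. On the
exit curve of $\alpha$ we have $\tilde Y=\gamma_\alpha(a_{j(\alpha)},t)$. On the
remaining part of the exit set, $\tilde Y=Y$ ranges over $T$. So the projection
of the exit set to the coordinates $\tilde Y$ is exactly $B(\mathbf a)$.

If $\Sigma$ is solvable, take $\mathbf a$ and $q$ from Lemma~\ref{lem:avoid}(b).
The form $q(\tilde Y)$ has no zero on the exit set, so it is a $1$-certificate,
as in the proof of Theorem~\ref{thm:main}.

Conversely, let $p$ be a complex $1$-proof for $L_{\mathbf a}$.
Lemma~\ref{lem:scaling} gives $\Zero(p)\subseteq\CC^X\times Z_2$. The cone $Z_2$
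is proper, because the exit curves pass through a point with $X=0$ at $t=0$. By
(F1)--(F3), a component of $\Zero(p)$ equals $\CC^X\times\Zero(q)$ for an
irreducible form $q(\tilde Y)$. This form divides the nonzero polynomial $p$ and
has no zero on $B(\mathbf a)$. Lemma~\ref{lem:avoid}(a) gives
$\deg p\ge\deg q\ge H(\Sigma)$. \qed
\end{proof}

As in Corollary~\ref{cor:main}, it is therefore undecidable whether the
synthesis condition of $S(\Sigma_N)$ is solvable for some template degrees, and
the degree it needs has no computable bound.

\section{Verification with One Template}\label{sec:one}

It remains to treat one template without synthesis variables. Here we use the
requirement $\post\subseteq\langle p,\exit\rangle$, which limits the
multiplicities of the zeros of $p$ on the exit set as well as their location. In
return, all assertions can be taken linear.

\begin{theorem}[Linear Assertions]\label{thm:linear}
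From $D\in\mathbb Z[n_1,\dots,n_r]$ with $r\ge1$ and $D(0)\ne0$, one can compute
a diagonal lasso program and a post condition, with rational coefficients, such
that:
\begin{enumerate}
\item All equations of $\stem$, $\exit$ and $\post$ have degree $1$.
\item There is a $2$-certificate of degree $1$.
\item There is a $1$-certificate if and only if $D$ has a zero in $\NN^r$. Every
  $1$-certificate has degree at least $\min\{|n| : n\in\NN^r,\ D(n)=0\}$.
\end{enumerate}
Consequently, the existence of a $1$-certificate is undecidable for programs
with the first two properties, and its least degree has no computable bound.
\end{theorem}

We prepare the proof with two lemmas. Let $d\ge\max(1,\deg D)$, let
$R=\RR[t_1,\dots,t_r]$, and let $\mm=\langle t_1,\dots,t_r\rangle$. The
coefficient of $t^\mu$ in the power series $(1+t)^{-n}=\prod_i(1+t_i)^{-n_i}$ is
$\prod_i\binom{-n_i}{\mu_i}$. For $|\mu|\le d$, these coefficients form a basis
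of the polynomials in $n$ of degree at most $d$. So we can compute a rational
linear combination $\Lambda$ of the Taylor coefficients of order at most $d$
with
\[
  \Lambda\big((1+t)^{-n}\big)=D(n)\qquad\text{for all }n\in\NN^r .
\]
Let $K=\{F\in R\mid\Lambda(F)=0\}$. Note that $\mm^{d+1}\subseteq K$ and
$\Lambda(1)=D(0)\ne0$. For $n\in\NN^r$ define the vector space
\[
  K_n=\sum_{0\le\nu\le n}(1+t)^{n-\nu}\,t^{(d+1)\nu}\,K,
\]
where the inequalities are componentwise.

\begin{lemma}\label{lem:jets}
$1\in K_n$ if and only if $D(n)=0$.
\end{lemma}
\begin{proof}
If $1\in K_n$, then $1\equiv(1+t)^nF\pmod{\mm^{d+1}}$ for some $F\in K$. So $F$
agrees with $(1+t)^{-n}$ up to order $d$, and $D(n)=\Lambda(F)=0$.

Conversely, let $D(n)=0$, and let $F$ be the truncation of $(1+t)^{-n}$ at order
$d$. Then $F\in K$ and $1-(1+t)^nF\in\mm^{d+1}$. For each $i$, the polynomials
$1+t_i$ and $t_i$ have no common zero. Hence the polynomials
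$(1+t)^{n-\nu}t^{(d+1)\nu}$ have no common complex zero, and they generate the
unit ideal of $R$. Since the ideal $\mm^{d+1}$ lies in $K$, it follows that
$\mm^{d+1}\subseteq K_n$. Thus $1\in K_n$. \qed
\end{proof}

Next we generate $K$ by products of linear factors. The value
$\lambda_\mu=\Lambda\big(\prod_i(t_i+\rho)^{\mu_i}\big)$ is a polynomial in
$\rho$ with leading coefficient $\Lambda(1)\ne0$. Choose an integer $\rho\ne0$
such that $\lambda_\mu\ne0$ for all $|\mu|\le2d+1$. For each $\mu$ with
$1\le|\mu|\le2d+1$, pick $i$ with $\mu_i>0$, let $\mu'$ be $\mu$ with its $i$-th
entry lowered by one, and put
\[
  G_\mu=\Big(t_i+\rho-\frac{\lambda_\mu}{\lambda_{\mu'}}\Big)
  \prod_{j}(t_j+\rho)^{\mu'_j}.
\]
Let $A=\RR+\mm^{d+1}$. This is the algebra generated by the monomials $t^\mu$
with $d+1\le|\mu|\le2d+1$.

\begin{lemma}\label{lem:generators}
$K=\sum_\mu A\,G_\mu$.
\end{lemma}
\begin{proof}
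By construction $\Lambda(G_\mu)=0$, so $AG_\mu\subseteq\RR G_\mu+\mm^{d+1}
\subseteq K$. The part of highest degree of $G_\mu$ is $t^\mu$. Hence $1$ and
the $G_\mu$ form a basis of the polynomials of degree at most $2d+1$. As
$\Lambda(1)\ne0$, the $G_\mu$ span the elements of $K$ of degree at most $2d+1$.
These include the monomials of degrees $d+1$ to $2d+1$, whose multiples by $A$
span $\mm^{d+1}$. Every element of $K$ is the sum of an element of $K$ of degree
at most $d$ and an element of $\mm^{d+1}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:linear}]
\emph{The program.} Let $\theta$ be a further parameter, and consider the
following list of products:
\[
  1+t_i,\quad t_i^{d+1}\quad(1\le i\le r),\qquad
  t^\mu\quad(d+1\le|\mu|\le2d+1),\qquad
  \theta G_\mu\quad(1\le|\mu|\le2d+1).
\]
Different entries of the list count as distinct even if they are equal as
polynomials. Each entry $F$ is a product $\ell_{F,1}\cdots\ell_{F,s_F}$ of
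factors that are either $\theta$ or $t_i$ plus a rational constant. Introduce
one program variable $z_{F,l}$ for each of these factors, and put
$Z_F=\prod_l z_{F,l}$.

The exit set is the affine subspace parameterized by
$z_{F,l}=\ell_{F,l}(t,\theta)$, and $\exit$ consists of linear equations for it.
Restriction to this subspace, written $p\mapsto\bar p$, identifies
$\RR[V]/\langle\exit\rangle$ with $R[\theta]$, and $\bar Z_F=F$. The post
condition says that one fixed variable belonging to a factor $\theta$ is zero.

The stem assigns $1$ to the variables of the entries $1+t_i$ of the first kind
and to all variables belonging to a factor $\theta$. It assigns $0$ to all other
variables. Call this point $\sigma$. Every $G_\mu$ has at least one factor, so
$Z_F(\sigma)=F(0,0)$ for every entry $F$. Hence
\begin{equation}\label{eq:stem}
  P(\sigma)=\bar P(0,0)\quad\text{for every polynomial $P$ in the $Z_F$.}
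\end{equation}

For the transition, choose distinct primes $\pi_1,\dots,\pi_r$. Put
$\omega_F=\pi_i$ for the entries $1+t_i$ and $t_i^{d+1}$ of the first two kinds,
and $\omega_F=1$ for all others. Each variable $z_{F,l}$ with $l\ge2$ is
multiplied by a new prime $\pi_{F,l}$ of its own, and $z_{F,1}$ is multiplied by
$\omega_F/\prod_{l\ge2}\pi_{F,l}$. Thus $Z_F\circ f=\omega_FZ_F$. We say that a
polynomial in the $Z_F$ has \emph{weight} $n\in\NN^r$ if, in each of its
monomials, the exponents of the two $Z_F$ with $\omega_F=\pi_i$ add up to $n_i$
for every $i$. Lemma~\ref{lem:generators} gives two facts.
\begin{enumerate}
\item[(i)] If $P$ has weight $n$, the coefficient of $\theta^1$ in $\bar P$ lies
  in $K_n$.
\item[(ii)] Every element of $\theta K_n$ is $\bar P$ for some $P$ of weight
  $n$.
\end{enumerate}

\emph{Two templates.} Take a variable for a factor $t_1$ of $t_1^{d+1}$ and a
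variable for a factor $t_1+\rho$ of $\theta G_{(2,0,\dots,0)}$. Both vanish at
$\sigma$, and $f$ multiplies each by a constant. Their difference restricts to a
nonzero constant on the exit set. So they form a $2$-certificate.

\emph{From a zero of $D$ to a certificate.} Let $D(n)=0$. By
Lemma~\ref{lem:jets} and (ii), some $P$ of weight $n$ has $\bar P=\theta$. Then
$\post\subseteq\langle P,\exit\rangle$ and $P\circ f=\pi^nP$, and $P(\sigma)=0$
by~\eqref{eq:stem}. So $P$ is a $1$-certificate.

\emph{From a certificate to a zero of $D$.} Let $p$ be a $1$-certificate. Then
$\bar p$ divides $\theta$, and in particular $p\ne0$. The polynomial $p\circ f$
is a multiple of $p$ of the same degree, so it is a constant multiple. Thus $f$
multiplies all monomials of $p$ by the same number.

For a monomial $z^e$, the exponent of $\pi_{F,l}$ in that number is
$e_{F,l}-e_{F,1}$. These differences therefore agree for all monomials of $p$.
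Dividing any such monomial by the largest possible power of each $Z_F$ leaves
the same monomial $z^b$. Comparing the exponents of $\pi_1,\dots,\pi_r$ now
shows that $p=z^bP$, where $P$ has some weight $n\in\NN^r$.

The restriction of $z^b$ divides $\theta$. So $z^b$ is either $1$ or a single
variable belonging to a factor $\theta$, and in both cases $z^b(\sigma)=1$. From
$p(\sigma)=0$ and~\eqref{eq:stem} we get $\bar P(0,0)=0$. Since $\bar P$ also
divides $\theta$, it equals $\kappa\theta$ with $\kappa\ne0$. By (i),
$1\in K_n$, so $D(n)=0$ by Lemma~\ref{lem:jets}. Moreover, $\deg p\ge|n|$.

The last assertion of the theorem follows from Theorem~\ref{thm:dprm}. Take for
$D$ the sum of the squares of the equations of $\Sigma_N$. The case $D(0)=0$ can
be recognized directly, and otherwise a computable degree bound would reduce
solvability to a finite search. \qed
\end{proof}

\section{Conclusion}

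We showed that an ideal-based method with a fixed number of templates has no
computable bound on the degree it needs, even for loops with one unguarded
linear transition. For two or more templates, and for synthesis with one, the
obstacle lies in the complex invariants themselves, and we determined the least
degree exactly for our examples. A more complete invariance condition over $\CC$
cannot remove it. In all our verification examples, one additional template
lowers the degree to $1$. A search should therefore increase the number of
templates along with their degree.

We leave two questions open. The first is whether the existence of a complex
$1$-proof is decidable for diagonal programs without synthesis variables.
Theorem~\ref{thm:linear} does not answer this, since it relies on
multiplicities. The second is whether computable degree bounds exist for
programs with one linear transition whose exit condition is a single equation.

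\end{document}
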